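# Global convergence to Nash equilibria in two-team zero-sum games with one universal schedule of gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard first-order dynamics can miss the Nash equilibria of a two-team zero-sum game, and the stabilizing feedback of Kalogiannis, Panageas and Vlatakis-Gkaragkounis is known to repair this only locally. We show that two time-varying scalar gains suffice for global convergence. There is one deterministic sequence of step sizes and discount factors, shared by all players, under which the last iterate of discounted multiplicative weights with exact feedback converges to a Nash equilibrium in *every* finite game, from every fully mixed start. The game may be of any size and arbitrarily degenerate. With the same schedule, dual averaging converges to a first-order equilibrium in every game on a product of simplices and balls whose utilities are *tame*: analytic and definable in the real exponential field, jointly with their parameters. A second schedule finds a fixed point of every bounded tame map in every dimension. We prove that no such schedule exists for $C^\infty$ maps, even in the plane and with unlimited memory. Our gains may have either sign, the proof of their existence is not constructive, and we obtain no rate.

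## 1 Introduction

A basic goal of learning in games is to find simple rules that bring independent players to a Nash equilibrium (NE). Such rules are known for two-player zero-sum games and for potential games. *Two-team zero-sum games* contain both kinds of interaction: teammates share a utility, the two teams have opposite utilities, and all players randomize independently.

Kalogiannis, Panageas and Vlatakis-Gkaragkounis (2023) showed that this combination defeats gradient descent-ascent (GDA), optimistic GDA, the extra gradient method and optimistic multiplicative weights. They proposed KPV-GDA, which adds a linear feedback term to the gradient step. Its guarantee is local. It requires an invertible Jacobian at the equilibrium, together with either gain matrices designed for that equilibrium or a condition on the spectrum.

**Our class of games.** We start from two-team zero-sum games, but our argument uses neither the teams nor the zero-sum property. It covers all finite games. It also covers nonconvex-nonconcave min-max problems whose objectives are polynomials, or neural networks with logistic, tanh or softplus activations.

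**Solution concept.** We ask the whole sequence of played profiles to converge to a single NE. We allow no averaging, no exceptional times and no exceptional set of games. When utilities are not concave in a player's own strategy, the target is a first-order equilibrium.

**The optimization point of view.** Computing an approximate NE is PPAD-complete already with two players per team (Anagnostides et al., 2026; Bernasconi et al., 2026), so fast convergence is not expected. Even asymptotic convergence is ruled out for several classes of time-invariant dynamics (Hart and Mas-Colell, 2003; Flokas et al., 2020; Toonsi and Shamma, 2025). These results leave room for feedback whose gains change with time. We therefore ask:

> *Can a gradient step and a linear feedback term, with gains fixed before the game is known, lead to a Nash equilibrium in every two-team zero-sum game?*

**Our results.** First, we answer yes, with the entropic choice map in place of the Euclidean projection. There are real sequences $\eta_t,k_t\to0$ such that

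$$x^{(t+1)}_{i,a}\ \propto\ \big(x^{(t)}_{i,a}\big)^{1+k_t}\exp\!\big(\eta_t\,u_i(a,x^{(t)}_{-i})\big) \tag{1}$$

converges to an NE in every finite game (Theorem 3.1). The limit is the same for all fully mixed starts. A player needs only her current strategy, her exact payoff vector and a common clock. The theorem extends to tame utilities on products of simplices and balls.

Second, we prove an iterative form of Brouwer's theorem. For one fixed schedule, the recursion $z\leftarrow(1+k_t)z+\eta_tF(z)$ converges to a fixed point of every bounded tame map $F$ (Theorem 3.2). No monotonicity or regularity of the fixed points is assumed.

Third, we determine some limits of these results. Tameness cannot be replaced by $C^\infty$ smoothness (Theorem 3.4). Every schedule with the properties in Theorem 3.1 needs negative step sizes and nonzero feedback, and its convergence is not uniform over games (Proposition 3.5).

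**Existing algorithms with global guarantees.** Uncoupled rules based on randomized testing and search reach approximate equilibria, or equilibria of generic games (Foster and Young, 2006; Hart and Mas-Colell, 2006; Germano and Lugosi, 2007). For nonconvex-nonconcave objectives, Daskalakis et al. (2023) give a second-order path-following method under regularity assumptions. The closest work in method is that of Shugart and Altschuler (2025), who show that time-varying and sometimes negative step sizes make GDA converge on unconstrained convex-concave problems. Appendix A discusses further work and the sources of our techniques.

## 2 Preliminaries

**Tame maps.** A set or map is *definable* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. This structure is o-minimal (Wilkie, 1996).

**Definition 2.1.** A map $F:\mathbb R^d\to\mathbb R^{d'}$ is *tame* if $F=\Phi(g,\cdot)$ for some $g\in\mathbb R^m$ and some real-analytic $\Phi:\mathbb R^m\times\mathbb R^d\to\mathbb R^{d'}$ that is definable without parameters.

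There are countably many such $\Phi$. Tame maps are closed under forming tuples, composition and partial differentiation. They include real polynomials, $\exp$, $\tanh$, the logistic and softplus functions, and softmax.

**Our setting.** In a *tame game*, each of finitely many players has a strategy set $\mathcal X_i$ that is a finite product of probability simplices and closed Euclidean unit balls. We write $\mathcal X=\prod_i\mathcal X_i\subset\mathbb R^d$. Each utility $u_i:\mathbb R^d\to\mathbb R$ is tame, and $v=(\nabla_{x_i}u_i)_i$. A profile $x^*\in\mathcal X$ is a *first-order equilibrium* if

$$\langle v(x^*),x-x^*\rangle\le0\qquad\text{for all }x\in\mathcal X. \tag{2}$$

The mixed extension of a finite game is tame, and there (2) says exactly that $x^*$ is an NE. A game is *two-team zero-sum* if, for some function $U$, each $u_i$ equals $U$ or $-U$.

**The scheduled feedback method.** A *schedule* is a sequence $(\eta_t,k_t)_{t\ge0}$ in $\mathbb R^2$. Given $F:\mathbb R^d\to\mathbb R^d$, a *run* starts at any time $t_0$ from any point and follows

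$$z^{(t+1)}=z^{(t)}+\eta_tF(z^{(t)})+k_tz^{(t)}. \tag{SF}$$

This is the unprojected KPV-GDA recursion with its equilibrium estimate frozen at the origin and with scalar, time-dependent gains.

In a game, $z$ is a vector of scores. Let $Q:\mathbb R^d\to\mathcal X$ be softmax on each simplex factor and $z\mapsto z/\sqrt{1+|z|^2}$ on each ball factor. The map $Q$ is tame and Lipschitz, and

$$\langle z,x-Q(z)\rangle\le C_{\mathcal X}\qquad(z\in\mathbb R^d,\ x\in\mathcal X). \tag{3}$$

A simplex with $\ell$ vertices contributes $\log\ell$ to $C_{\mathcal X}$, and a ball contributes $1$.

The players use $x^{(t)}=Q(z^{(t)})$ and run (SF) with $F=v\circ Q$. This is dual averaging (Nesterov, 2009) with signed weights. Each player updates her scores from her own gradient, and in a finite game the rule is (1).

### 2.1 Two illustrative examples

**Multi-agent GANs.** Consider several generators and discriminators built from tanh or softplus units, with weights in $[-1,1]$. Their Wasserstein or cross-entropy objective on a fixed finite sample is tame. They therefore play a tame two-team zero-sum game, whatever the architecture and the data.

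**Coordination with a threshold.** Two teammates choose probabilities $x_1,x_2$ and both receive

$$x_1x_2-c(x_1+x_2),\qquad c\in[-1,2]. \tag{4}$$

The opposing team has a single action. No equilibrium can be chosen continuously in $c$, although each iterate is continuous in $c$. A universal schedule must therefore produce a discontinuous limit and still converge at the discontinuities.

Now place this game inside a larger one whose other players do not affect the two teammates' gradients. The teammates behave exactly as before. So the equilibria reached in different games must be consistent with each other. Our proof has to meet both requirements.

## 3 Main results

We first state the convergence theorems and outline their proof, and then turn to the negative results. All proofs are in Appendix B.

### 3.1 Global convergence

**Theorem 3.1 (One schedule for all tame games).** *There is a schedule with $(\eta_t,k_t)\to(0,0)$ and the following property. Every tame game has a first-order equilibrium $x^*$ such that $Q(z^{(t)})\to x^*$ along every run of (SF) with $F=v\circ Q$.*

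*In particular, in every finite game, and so in every finite two-team zero-sum game, rule (1) converges to a Nash equilibrium. The limit does not depend on the starting time or on the fully mixed initial profile.*

**Theorem 3.2 (One schedule for all bounded tame maps).** *There is a schedule with $(\eta_t,k_t)\to(0,0)$ such that, for every $d$, every bounded tame map $F:\mathbb R^d\to\mathbb R^d$ has a fixed point to which all runs of (SF) converge.*

Taking $F=(-\nabla_xh,\nabla_yh)$ gives a statement about Euclidean GDA.

**Corollary 3.3.** *Let $f(x,y)=\frac12|x|^2+h(x,y)-\frac12|y|^2$, where $h$ is tame and $\nabla h$ is bounded. Write $z=(x,y)$. With the schedule of Theorem 3.2,*

$$z^{(t+1)}=z^{(t)}+\eta_t\binom{-\nabla_xf(z^{(t)})}{\nabla_yf(z^{(t)})}+(k_t+\eta_t)z^{(t)}$$

*converges to a stationary point of $f$ from every initial point.*

### 3.2 Outline of the proof

Call *term* any expression built from $0$ by applying $F$ and taking linear combinations with constant coefficients. Terms describe what a linear method with unlimited memory can compute. They commute with every linear map that intertwines two problems, which is the general form of the consistency requirement in Section 2.1. The proof has three steps.

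1. **Selection.** We choose one fixed point for each problem, definably and consistently with these linear maps (Proposition B.5).
2. **Approximation.** We split each family of problems into finitely many pieces. On any finite union of compact subsets of pieces, the chosen fixed point is a uniform limit of terms (Proposition B.7). This is the main step. Finite differences let us multiply by Jacobians, and polynomials in the Jacobians supply partitions of unity on the space of problems.
3. **Small steps.** By analyticity, translation by a term can be carried out by a finite block of (SF) steps with small gains. Where the translation is short, all intermediate iterates stay close to the start (Proposition B.8).

For games, we then track a definable curve of solutions of $z=\lambda v(Q(z))$ as $\lambda\to\infty$.

### 3.3 Limits of universal schedules

On an interval, Mann's averaging iteration converges for every continuous self-map (Mann, 1953; Franks and Marzec, 1971). In the plane, smoothness is not enough for any linear method.

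**Theorem 3.4 (Failure for smooth maps).** *For every real array $(a_{t,j})_{0\le j<t}$ there is a bounded $C^\infty$ map $F:\mathbb R^2\to\mathbb R^2$ for which the sequence*

$$z^{(0)}=0,\qquad z^{(t)}=\sum_{j<t}a_{t,j}F(z^{(j)})$$

*does not converge to a fixed point of $F$.*

**Proposition 3.5.** *Every schedule with the properties in Theorem 3.1 satisfies the following.*

1. *$\eta_t<0$ for infinitely many $t$.*
2. *$k_t\ne0$ for infinitely many $t$.*
3. *For each $t$ there is a game of the form (4) in which, after a uniform start at time $0$, a player can gain at least $1/16$ by deviating from $x^{(t)}$.*

## 4 Conclusions and open problems

A gradient step and a scalar feedback term, with a suitable preset schedule, lead to equilibrium in every finite game. This is an existence result for exact feedback, and we claim no regret guarantee for the schedule. Three questions remain.

- Is there an explicit schedule, with a useful bound on the convergence time in terms of the conditioning of the game?
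- Does Theorem 3.1 hold with the Euclidean projection in place of $Q$? Our third step needs analyticity.
- Can the result survive noisy or bandit feedback?

## A Further related work

**Stabilization and impossibility.** Toonsi and Shamma (2025) stabilize any regular completely mixed NE locally, using uncoupled filters designed for the game. They also show that no one rule in their class works for all games. The impossibility theorems of Hart and Mas-Colell (2003) and Milionis et al. (2023) concern autonomous dynamics for which equilibria are rest points. Rule (1) has neither property. Biggar et al. (2026) ask whether Nash-convergent dynamics can have steps computable in polynomial time. We make no computability claim, so our result does not settle their question.

**Sources of the techniques.** In finite games, solutions of $z=\lambda v(Q(z))$ give the logit equilibria of McKelvey and Palfrey (1995), who followed them to an NE as $\lambda\to\infty$. Their connection with discounted scores is studied by Coucheney et al. (2015). Using o-minimality to obtain such limits is familiar from stochastic games (Bolte et al., 2015).

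Steering a continuum of systems with a single open-loop input is the subject of ensemble control (Agrachev and Sarychev, 2022). Proposition B.8 is in that spirit, and its Hahn–Banach step follows a standard argument from neural network approximation (Cybenko, 1989). Lemmas B.3 and B.4 adapt arguments about minimal congruences from universal algebra (Freese and McKenzie, 1987).

## B Proofs for Section 3

### B.1 Tools

Besides textbook analysis and algebra, we use four facts. The first three hold in every o-minimal expansion of the real field (van den Dries, 1998, Chapters 3 and 6).

- **Definable choice.** A definable family of nonempty sets has a definable selection. A definable equivalence relation has a definable set of representatives.
- **Cell decomposition.** Given finitely many definable subsets of $\mathbb R^p$ and definable maps on them, $\mathbb R^p$ splits into finitely many definable cells so that each given set is a union of cells and each map is continuous on the cells in its domain. Every cell is homeomorphic to a Euclidean space. The projections of the cells form a cell decomposition of $\mathbb R^{p-1}$. The cells above a given projected cell are the graphs of finitely many ordered continuous functions and the bands they delimit.
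- **Limits.** A bounded definable function on $(0,\infty)$ has a limit at $\infty$.
- **Central polynomials** (Formanek, 1972; Razmyslov, 1973). For each $\ell\ge1$ there is a noncommutative polynomial $P_\ell$ without constant term whose values on real $\ell\times\ell$ matrices are scalar and not all zero.

The polynomial $P_\ell$ vanishes on smaller matrices. Indeed, after padding them with zeros, its value is a scalar matrix with a zero diagonal entry.

### B.2 Systems and their ideals

A *system* $S=(E,F)$ is a finite-dimensional real vector space with a bounded $C^1$ map $F:E\to E$. A *morphism* $S\to S'$ is a linear map $L$ with $L\circ F=F'\circ L$.

A *term* $\tau$ is a formal expression built from $0$ by real linear combinations and a unary symbol for $F$. It has a value $\tau(S)\in E$, and $L\tau(S)=\tau(S')$ for every morphism $L$. The values of terms form the smallest subspace that $F$ maps into itself. We call it the *core*, and we call $S$ *reduced* if its core is $E$. Between two reduced systems there is at most one morphism, and it is surjective.

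An *ideal* is a subspace $N$ with $F(z+n)-F(z)\in N$ for all $z\in E$ and $n\in N$. Equivalently, $DF(z)N\subset N$ for all $z$. Kernels of morphisms are ideals. Each ideal gives a quotient system $S/N$, which is reduced if $S$ is. *Minimal ideal* means minimal nonzero ideal. An ideal is *idle* if $F(z+n)=F(z)$ for all $z\in E$ and $n\in N$.

Let $\mathcal A$ be the free unital associative real algebra with one generator $D_\tau$ for each term $\tau$. It acts on every system by $D_\tau\mapsto DF(\tau(S))$, and morphisms are module maps. In a reduced system, the $\mathcal A$-submodules are exactly the ideals.

**Lemma B.1.** *If $N$ is an ideal and $DF(z)|_N$ depends only on $z$ modulo $N$, then $N$ is idle.*

*Proof.* On each coset of $N$, the map $F$ is affine and bounded, hence constant. ∎

**Lemma B.2.** *If $M$ is a composition factor of a reduced system, then $\mathcal A\to\operatorname{End}_{\mathbb R}(M)$ is surjective.*

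*Proof.* After passing to a quotient, $M$ is a minimal ideal. Suppose the map is not surjective. By Schur's lemma and the density theorem, the commutant of $\mathcal A$ on $M$ is a finite-dimensional real division algebra other than $\mathbb R$. It therefore contains $J$ with $J^2=-I$.

For fixed $z$, the map $m\mapsto F(z+m)-F(z)$ from $M$ to $M$ has derivatives that commute with $J$. It is holomorphic for the complex structure $J$ and bounded, so it is constant by Liouville's theorem. Hence every $D_\tau$ vanishes on $M$. Simplicity then forces $\dim M=1$, which contradicts $J^2=-I$. ∎

**Lemma B.3.** *Let $S,S'$ be reduced. Suppose that $S$ has exactly one minimal ideal $N$, and that $N$ is not idle. If every element of $\mathcal A$ that annihilates $E'$ also annihilates $N$, then there is a morphism $S'\to S$. In particular, $\dim E'\ge\dim E$.*

*Proof.* The subspace $W=\{(\tau(S'),\tau(S))\}_\tau$ is invariant under $F'\times F$ and projects onto both factors. It follows that $M=\{z:(0,z)\in W\}$ is an ideal of $S$. If $M=0$, then $W$ is the graph of a morphism $S'\to S$.

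Otherwise $N\subset M$. Given $z\in E$ and $n\in N$, there are then terms $\tau,\tau'$ that agree on $S'$ and take the values $z$ and $z+n$ on $S$. The element $D_\tau-D_{\tau'}$ annihilates $E'$, hence $N$. By Lemma B.1, $N$ is idle, a contradiction. ∎

**Lemma B.4.** *Let $S$ be reduced and nonzero. For each nonzero ideal $N$, let $s_N$ be a fixed point of $S/N$. Suppose that $s_N$ projects to $s_{N'}$ whenever $N\subset N'$. Then some fixed point of $S$ projects to every $s_N$.*

*Proof.* It suffices to match $s_N$ for the minimal ideals.

Suppose there is only one, $N$, and let $z$ lift $s_N$. The map $n\mapsto F(z+n)-z$ is a bounded continuous self-map of $N$. Brouwer's theorem gives it a fixed point $n$, and $z+n$ is as required.

Otherwise take distinct minimal ideals $N_1,N_2$. The points $s_{N_1},s_{N_2}$ agree modulo $N_1+N_2$, so they have a common lift $s$. It is a fixed point because $F(s)-s\in N_1\cap N_2=0$. Let $N_3$ be any other minimal ideal, and let $s'$ lift $s_{N_3}$. Then

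$$s-s'\in(N_1+N_3)\cap(N_2+N_3).$$

If these two sums differ, their intersection is $N_3$, and we are done.

If they coincide, then $N_1$ and $N_2$ are isomorphic modules, since both are isomorphic to $(N_1+N_3)/N_3$. As $N_2$ embeds in $S/N_1$, the action of $D_\tau$ on $N_2$ depends only on $\tau(S)$ modulo $N_1$. The same then holds for its action on $N_1$, so $N_1$ is idle by Lemma B.1. Change $s'$ by an element of $N_3$ so that $s-s'\in N_1$. Then $s=F(s)=F(s')\equiv s'\pmod{N_3}$. ∎

### B.3 A consistent selection of fixed points

List the maps of Definition 2.1 with $d'=d$ as $\Phi_r:\mathbb R^{m_r}\times\mathbb R^{d_r}\to\mathbb R^{d_r}$, $r\ge1$. Let $G_r$ be the definable set of $g$ for which $F_g:=\Phi_r(g,\cdot)$ is bounded. We regard the sets $G_r$ as disjoint.

For $g\in G_r$, $0\le d\le d_r$, and matrices $A\in\mathbb R^{d\times d_r}$ and $B\in\mathbb R^{d_r\times d}$, put

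$$\omega=(g,A,B),\qquad S_\omega=\big(\mathbb R^d,\ z\mapsto AF_g(Bz)\big).$$

Let $\Omega_r$ be the set of those $\omega$ for which $S_\omega$ is reduced. Subspaces can be parametrized by matrices. Hence $\Omega_r$ is definable, as are the notions of core, ideal, minimal ideal, idle ideal and morphism.

Each $\Omega_r$ is closed under quotients. If $L$ is a surjective matrix whose kernel is an ideal, and $L'$ is a right inverse, then $L$ is a morphism onto the member $(g,LA,BL')$.

**Proposition B.5.** *One can choose a fixed point $s(\omega)$ of $S_\omega$ for every $\omega\in\bigsqcup_r\Omega_r$ so that $s$ is definable on each $\Omega_r$, and $Ls(\omega)=s(\omega')$ for every morphism $L:S_\omega\to S_{\omega'}$.*

*Proof.* Use induction on $r$ and, within $\Omega_r$, on the dimension $d$. In dimension zero put $s=0$. At every stage, the members already treated are closed under quotients up to isomorphism.

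A $d$-dimensional member that is isomorphic to a treated member inherits its value. This is well defined by consistency. It is definable because only finitely many families have been treated.

For the remaining $d$-dimensional members, take a definable set of representatives of the isomorphism classes. The proper quotients of a representative already carry compatible fixed points. By Lemma B.4, the definable set of its fixed points that project to all of them is nonempty. Choose one definably and transport it along the unique isomorphisms.

A morphism from one of these new members is either an isomorphism or a map onto a proper quotient, so it respects $s$. No earlier member maps onto a new one, by closure under quotients. Thus consistency is preserved. ∎

A nonzero member has one of three types:

- **Type I:** it has at least two minimal ideals.
- **Type II:** it has one minimal ideal, which is idle.
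- **Type III:** it has one minimal ideal, which is not idle.

For each $\omega\in\Omega_r$, definably choose a composition series and a basis adapted to it. In type I, also choose two morphisms onto members of $\Omega_r$ whose kernels are distinct minimal ideals. In types II and III, choose one whose kernel is the minimal ideal. We call their targets the *marked quotients* of $\omega$.

Apply cell decomposition in order of increasing dimension. This splits $\Omega_r$ into finitely many definable *pieces*, on each of which:

- the type and the dimensions of the successive composition factors are constant;
- $s$ and all the choices just made are continuous;
- each marked quotient stays within a single piece.

These partitions are now fixed. A *compact family* is a finite union of compact subsets of pieces, possibly from different $\Omega_r$. We give it the topology of the disjoint union over pieces.

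### B.4 Approximation by terms

We need a matrix version of the Stone–Weierstrass theorem.

**Lemma B.6.** *Let $\Xi$ be a compact metric space. For $\xi\in\Xi$, let $\rho_\xi:\mathcal A\to\mathbb R^{\ell(\xi)\times\ell(\xi)}$ be a surjective algebra homomorphism. Suppose that $\ell(\xi)\ge1$ is locally constant and that each map $\xi\mapsto\rho_\xi(T)$ is continuous. Let $\varphi:\Xi\to\mathbb R$ be continuous, with $\varphi(\xi)=\varphi(\xi')$ whenever $\ker\rho_\xi=\ker\rho_{\xi'}$. Then $\varphi I$ is a uniform limit of maps $\xi\mapsto\rho_\xi(T)$ with $T\in\mathcal A$.*

*Proof.* Let $\mathcal B$ be the closed algebra of these uniform limits. We use induction on the largest size $\ell$, attained on a clopen set $\Xi'$. Let $\mathcal C$ consist of the continuous functions $\psi$ on $\Xi'$ for which $\psi I$, extended by zero, belongs to $\mathcal B$. It is a closed algebra.

Every element $P_\ell(T_1,T_2,\dots)$ with $T_i\in\mathcal A$ gives a member of $\mathcal C$. By surjectivity, we can make it nonzero at any given $\xi\in\Xi'$. If $\xi'\in\Xi'$ has a different kernel, the two kernels are distinct maximal two-sided ideals. The Chinese remainder theorem then lets us also require $\rho_{\xi'}(T_i)=0$ for all $i$.

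Thus $\mathcal C$ has no common zero and separates points with different kernels. By Stone–Weierstrass, it contains $1$ and $\varphi|_{\Xi'}$. By induction, choose $T$ with $\rho(T)$ within $\varepsilon$ of $\varphi I$ off $\Xi'$, taking $T=0$ if $\Xi'=\Xi$. Then

$$\mathbf 1_{\Xi'}\varphi I+(1-\mathbf 1_{\Xi'})\rho(T)$$

lies in $\mathcal B$ and is within $\varepsilon$ of $\varphi I$ everywhere. ∎

**Proposition B.7.** *On every compact family $K$, the selection $s$ is a uniform limit of maps $\omega\mapsto\tau(S_\omega)$, where $\tau$ is a term.*

*Proof.* We use induction on the largest dimension $d$ in $K$. The case $d=0$ is trivial. Enlarge $K$ by the marked quotients of its $d$-dimensional members; it remains a compact family. Let $K_<$ consist of the members of dimension less than $d$, and let $K_3$ consist of the $d$-dimensional members of type III. Put $K'=K_<\cup K_3$.

Suppose that terms $\tau_n$ converge uniformly to $s$ on $K_<$. By consistency, $L(\tau_n-s)\to0$ uniformly for the marked morphisms $L$ of the $d$-dimensional members. These morphisms vary continuously on compact sets. In type I the two morphisms are jointly injective, so $\tau_n\to s$ uniformly there. In types II and III, with minimal ideal $N_\omega$, we obtain

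$$\operatorname{dist}\big(\tau_n(S_\omega)-s(\omega),\,N_\omega\big)\to0\quad\text{uniformly}. \tag{5}$$

**Step 1: it suffices to treat $K'$.** Suppose $\tau_n\to s$ uniformly on $K'$. Then the terms $F(\tau_n)$ converge uniformly to $F(s)=s$ on all of $K$. On $K'$ and in type I, this follows from uniform continuity. In type II it follows from (5) and idleness.

If $K_3$ is empty, the induction hypothesis finishes the proof. Assume it is not. Let $\mathcal V$ be the uniform closure of the terms on $K'$. The limit

$$DF(\tau)\tau'=\lim_{h\to0}\frac{F(\tau+h\tau')-F(\tau)}h$$

is uniform on $K'$. Hence $\mathcal V$ is invariant under $\mathcal A$, and under uniform limits of operators from $\mathcal A$.

**Step 2: separating the minimal ideals.** Let $\Xi$ be the compact space of pairs $(\omega,j)$, where $\omega\in K'$ and $j$ indexes a factor of the chosen composition series, counted from the bottom. Let $\rho_{\omega,j}$ be the corresponding diagonal block of the action of $\mathcal A$. It is surjective by Lemma B.2. On the clopen set $\Xi_0=\{(\omega,1):\omega\in K_3\}$, the factor is $N_\omega$.

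Suppose that $(\omega,1)\in\Xi_0$ and $(\omega',j)\in\Xi$ have the same kernel. By Lemma B.3, the second factor cannot occur in a reduced system of dimension less than $d$. So $\omega'\in K_3$. Also $j=1$, since otherwise the factor would occur in $S_{\omega'}/N_{\omega'}$. The same lemma now gives a morphism $S_{\omega'}\to S_\omega$, which is an isomorphism because the dimensions agree.

Consequently, Lemma B.6 applies to every continuous function on $K_3\cong\Xi_0$ that is constant on isomorphism classes, extended by zero to $\Xi$.

**Step 3: a projection onto $N_\omega$.** Choose $T\in\mathcal A$ whose diagonal blocks are within $1/4$ of $\mathbf 1_{\Xi_0}I$ in operator norm. The spectrum of $T$ on each $S_\omega$ lies within $1/4$ of $\{0,1\}$.

By Runge's theorem, there are polynomials $p_n$ tending uniformly to $0$ on the disc $|w|\le1/3$ and to $1$ on the disc $|w-1|\le1/3$. By conjugation symmetry, we may take their coefficients real. The resolvents of $T$ are uniformly bounded on the two boundary circles, by compactness of $K'$. Cauchy's formula therefore shows that $p_n(T)$ converges uniformly to the spectral projection $\Pi$ for the second disc.

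Thus $\Pi\mathcal V\subset\mathcal V$. On $K_<$ we have $\Pi=0$. On $K_3$, the map $\Pi$ is the identity on $N_\omega$ and induces zero on the quotient, so its range is $N_\omega$.

By induction, there are terms $\tau_n\to s$ uniformly on $K_<$. By (5), $(I-\Pi)\tau_n\to(I-\Pi)s$ uniformly on $K'$. Hence $(I-\Pi)s\in\mathcal V$.

**Step 4: the component in $N_\omega$.** On $K_3$, consider the continuous map

$$\chi(\omega)=\big(\operatorname{tr}\rho_{\omega,1}(T)\big)_{T\in\mathcal A}.$$

Its fibers are exactly the isomorphism classes. Isomorphic systems have equal traces. For nonisomorphic ones the kernels differ by Step 2, so some $T$ acts as $I$ on one minimal ideal and as $0$ on the other. The image $Y=\chi(K_3)$ is compact Hausdorff in the product topology.

Fix $\varepsilon>0$. Each $S_\omega$ is reduced, so $s(\omega)=\tau(S_\omega)$ for some term $\tau$. By consistency, this equality holds on the whole isomorphism class. The set where $|\tau-s|\ge\varepsilon$ is compact, so its image in $Y$ is closed and misses $\chi(\omega)$.

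The complements of these images cover $Y$. A partition of unity gives finitely many terms $\tau^i$ and continuous functions $\varphi_i$ on $K_3$, constant on isomorphism classes, with

$$\Big|\sum_i\varphi_i\tau^i-s\Big|\le\varepsilon\quad\text{on }K_3.$$

Extend each $\varphi_i$ by zero to $K_<$. By Step 2, there are $T_{i,n}\in\mathcal A$ whose restrictions to $N_\omega$ tend to $\varphi_i(\omega)I$, uniformly on $K_3$. The vector $\Pi\tau^i$ lies in $N_\omega$ on $K_3$ and vanishes on $K_<$. Therefore $T_{i,n}\Pi\tau^i\to\varphi_i\Pi\tau^i$ uniformly on $K'$.

It follows that $\Pi\sum_i\varphi_i\tau^i\in\mathcal V$. This element is within $\varepsilon\sup\|\Pi\|$ of $\Pi s$, and $\Pi$ does not depend on $\varepsilon$. So $\Pi s\in\mathcal V$, and with Step 3 we get $s\in\mathcal V$. ∎

### B.5 Translations by small steps

Now let $K$ be a finite union of compact subsets of the $G_r$. Let $\mathcal V(K)$ be the uniform closure of the maps sending $g\in K$ to the value of a term for $F_g$. We write $\|c\|=\max_{g\in K}|c(g)|$.

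**Proposition B.8.** *Let $c\in\mathcal V(K)$ and $R,\varepsilon>0$. There is a finite list of gains in $[-\varepsilon,\varepsilon]^2$ with the following property. For all $g\in K$ and $|z|\le R$, the corresponding steps of (SF) for $F_g$, started at $z$,*

- *end within $\varepsilon$ of $z+c(g)$, and*
- *stay within $|c(g)|+\varepsilon$ of $z$ throughout.*

*Proof.* Let $\mathcal W$ be the set of continuous $c$ all of whose real multiples have this property for all $R$ and $\varepsilon$. It contains $0$ and is closed under scalar multiples and uniform limits.

It is also closed under sums. To realize $c_1+c_2$, alternate $n$ times between lists for $c_1/n$ and $c_2/n$, each with accuracy $\varepsilon/(4n)$ and radius $R+\|c_1\|+\|c_2\|+\varepsilon$. The final error is at most $\varepsilon/2$. The distance from $z$ never exceeds

$$|c_1(g)+c_2(g)|+\frac{\|c_1\|+\|c_2\|}n+\frac\varepsilon2,$$

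which suffices for large $n$.

It remains to realize $c'(g)=\beta F_g(c(g))$ for $c\in\mathcal W$ and $\beta\in\mathbb R$. Assume $\varepsilon<1/4$, and put $R'=R+\|c'\|+1$. Choose $0<\delta<\varepsilon/2$ with $\delta(R'+\|c\|)\le\varepsilon$.

On the compact set $Z=\{(g,z):g\in K,\ |z|\le R'\}$, consider the functions

$$H_{a,b}(g,z)=F_g\big(az+b\,c(g)\big).$$

We claim that $H_{0,1}$ lies in the closed span of those with $|a-1|<\delta$ and $|b|<\delta$. Let $\mu$ be a finite vector measure on $Z$ that annihilates the latter. Each $\Phi_r$ extends holomorphically to a neighborhood of any compact set, so $(a,b)\mapsto\int\langle H_{a,b},d\mu\rangle$ is analytic on $\mathbb R^2$. It vanishes on an open set, hence also at $(0,1)$. The Hahn–Banach theorem proves the claim.

Choose finitely many such pairs $(a_j,b_j)$ and coefficients $\gamma_j$ with

$$\Big|\sum_j\gamma_jH_{a_j,b_j}-c'\Big|\le\varepsilon\quad\text{on }Z.$$

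Apply the maps $\Psi_j(z)=z+\frac{\gamma_j}nH_{a_j,b_j}(g,z)$ in turn, and repeat this cycle $n$ times. For large $n$, uniform continuity shows that a cycle started in the ball of radius $R'-1/2$ moves the point by $c'(g)/n$, up to an error of $2\varepsilon/n$. By induction, after $i\le n$ cycles the point is within $2\varepsilon i/n$ of $z+(i/n)c'(g)$, and so remains in that ball.

Each $\Psi_j$ is the composition of five operations:

1. multiply by $a_j$;
2. add $b_jc(g)$;
3. add $a_j\gamma_j/n$ times the value of $F_g$ at the current point;
4. subtract $b_jc(g)$;
5. divide by $a_j$.

For large $n$, operations 1, 3 and 5 are steps of (SF) with gains in $[-\varepsilon,\varepsilon]^2$. All points visited during a cycle are within $\varepsilon+O(1/n)$ of its starting point.

Fix a large $n$. Since $c\in\mathcal W$, we can replace the finitely many operations 2 and 4 by lists of gains, with a large enough radius and arbitrarily high accuracy. During such a list, the point moves by at most $\delta\|c\|\le\varepsilon$ plus that accuracy. By uniform continuity, sufficiently accurate replacements give a final error of at most $3\varepsilon$ and keep the distance from $z$ below $|c'(g)|+5\varepsilon$. Since $\varepsilon$ was arbitrary, $c'$ has the required property.

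Thus $\mathcal W$ is a closed subspace that is invariant under $F$. It therefore contains $\mathcal V(K)$. ∎

### B.6 Proofs of Theorems 3.1 and 3.2

**The target curve.** For $(g,\lambda)\in G_r\times(0,\infty)$, definably choose a matrix $B$ whose columns form a basis of the core of $\lambda F_g$, and a left inverse $B^+$. Then $\omega=(g,\lambda B^+,B)$ belongs to $\Omega_r$, and $B$ is a morphism from $S_\omega$ to $(\mathbb R^{d_r},\lambda F_g)$. The definable map $\zeta(g,\lambda)=Bs(\omega)$ therefore satisfies

$$\zeta(g,\lambda)=\lambda F_g\big(\zeta(g,\lambda)\big). \tag{6}$$

Decompose $G_r\times(0,\infty)$ into cells on which $\omega$ is continuous and stays in one piece. The projected cells $C$ partition $G_r$. The top cell above $C$ has the form $\{(g,\lambda):g\in C,\ \lambda>h_C(g)\}$ with $h_C$ continuous.

Write each $C$ as an increasing union of compact sets $C^{(n)}$. Let $K_n$ be the union of the sets $C^{(n)}$ over all cells $C$ of $G_1,\dots,G_n$. Then $K_1\subset K_2\subset\cdots$, and every $g$ lies in some $K_n$.

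Choose positive numbers $\Lambda_n$, strictly increasing to infinity, such that $\Lambda_n$ exceeds the relevant functions $h_C$ on $K_n$. Then $\zeta$ is continuous on $K_n\times[\Lambda_n,\infty)$. For fixed $\lambda\ge\Lambda_n$, the members $\omega(g,\lambda)$ with $g\in K_n$ form a compact family. A term in $\lambda F_g$ is also a term in $F_g$, so Proposition B.7 gives

$$\zeta(\cdot,\lambda)\in\mathcal V(K_n)\qquad(\lambda\ge\Lambda_n). \tag{7}$$

**The schedule.** Let $M_n$ bound $|\zeta|$ on $K_n\times[\Lambda_n,\Lambda_{n+1}]$. Cut $[\Lambda_n,\Lambda_{n+1}]$ into at least $2n(1+M_n)$ intervals, on each of which $\zeta(g,\cdot)$ varies by at most $1/n$ for all $g\in K_n$. List all these intervals in order as $[\lambda_j,\lambda_{j+1}]$, and let $n_j$ be the index $n$ of the $j$-th one. Put

$$\varepsilon_j=\frac1{2n_j(1+M_{n_j})},\qquad \zeta_j=\zeta(\cdot,\lambda_j),\qquad c_j=\zeta_{j+1}-(1-\varepsilon_j)\zeta_j.$$

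Then $\varepsilon_j\to0$ and $\sum_j\varepsilon_j=\infty$. By (7), $c_j\in\mathcal V(K_{n_j})$, and $|c_j|\le2/n_j$ on $K_{n_j}$.

We build the schedule in blocks. Suppose that the blocks before $j$ are fixed. Consider all runs with $g\in K_{n_j}$ that start no later than block $j$, from a point of norm at most $j$. By compactness, their states at the start of block $j$ have norm at most some $R_j$.

Block $j$ consists of the step $(\eta,k)=(0,-\varepsilon_j)$, followed by the list from Proposition B.8 for $c_j$ on $K_{n_j}$, with radius $R_j$ and accuracy $\varepsilon_j^2$. The resulting gains tend to zero.

**Tracking.** Fix $g$ and any run. Let $z_j$ be its state at the start of block $j$, and let $e_j=|z_j-\zeta_j(g)|$. For all large $j$ we have $g\in K_{n_j}$ and $|z_j|\le R_j$. Hence

$$e_{j+1}\le\big|(1-\varepsilon_j)z_j+c_j(g)-\zeta_{j+1}(g)\big|+\varepsilon_j^2=(1-\varepsilon_j)e_j+\varepsilon_j^2.$$

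Since $\varepsilon_j\to0$ and $\sum_j\varepsilon_j=\infty$, this implies $e_j\to0$. At every time $t$ in block $j$,

$$|z^{(t)}-\zeta_j(g)|\le e_j+\varepsilon_jM_{n_j}+|c_j(g)|+\varepsilon_j^2\le e_j+\frac4{n_j}\longrightarrow0. \tag{8}$$

**Proof of Theorem 3.1.** In a tame game, $v\circ Q$ is tame and bounded, so it equals $F_g$ for some $g$. The curve $x_\lambda=Q(\zeta(g,\lambda))$ is bounded and definable, so it has a limit $x^*\in\mathcal X$ as $\lambda\to\infty$. By (6) and (3), every $x\in\mathcal X$ satisfies

$$\langle v(x_\lambda),x-x_\lambda\rangle=\frac1\lambda\big\langle\zeta(g,\lambda),\,x-Q(\zeta(g,\lambda))\big\rangle\le\frac{C_{\mathcal X}}\lambda.$$

Thus $x^*$ satisfies (2). Since $Q$ is Lipschitz, (8) gives $Q(z^{(t)})\to x^*$ along every run. ∎

**Proof of Theorem 3.2.** Keep $\lambda=1$. Decompose each $G_r$ into cells on which $\omega(g,1)$ is continuous and stays in one piece, and form the sets $K_n$ from these cells. Proposition B.7 gives $\zeta(\cdot,1)\in\mathcal V(K_n)$ for every $n$.

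Let $M_n$ bound $|\zeta(\cdot,1)|$ on $K_n$. Build the blocks as above, with $\zeta_j=\zeta(\cdot,1)$ for all $j$ and with $\lceil2n(1+M_n)\rceil$ blocks of index $n$. By (8), every run converges to $\zeta(g,1)$. This is a fixed point of $F_g$ by (6). ∎

### B.7 Proof of Theorem 3.4

Suppose that some array works for every bounded smooth map. Say that a bounded smooth $f:\mathbb R\to\mathbb R$ is *adapted* to a nondegenerate compact interval $I$ if $f(x)-x$ is zero on $I$, positive to its left and negative to its right.

Such an $f$ can be adapted to any nondegenerate compact subinterval $I'$ by a perturbation that is arbitrarily small in any given $C^n$ norm. Indeed, add a small positive multiple of a bounded smooth function with bounded derivatives that is zero on $I'$, positive to its left and negative to its right.

Fix $h$ adapted to $[0,1]$, and consider maps

$$F(x,y)=\big(f(x),\ h(y)+p(x)\big)$$

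with $f,p$ bounded and smooth. The iterates $x^{(t)}$ depend only on $f$, so they converge to a fixed point $x(f)$ of $f$ that does not depend on $p$. If $p(x(f))>0$, the limit of $y^{(t)}$ exceeds $1$. If $p(x(f))<0$, it is negative.

Start with $f_1=h$, $I_1=[0,1]$ and $p_0=0$. At stage $n$, the function $f_n$ is adapted to $I_n$ and $p_{n-1}$ vanishes on $I_n$. Proceed as follows.

1. Choose a nondegenerate compact interval $I_{n+1}\subset I_n\setminus\{x(f_n)\}$.
2. Add a small smooth bump to $p_{n-1}$, obtaining $p_n$ that vanishes on $I_{n+1}$ and has sign $(-1)^n$ at $x(f_n)$.
3. For the map $F_n$ given by $(f_n,p_n)$, choose $t_n\ge n$ with $y^{(t_n)}>1$ if $n$ is even and $y^{(t_n)}<0$ if $n$ is odd. By continuity of finitely many iterations, this inequality persists for all maps within some uniform distance $\delta_n\in(0,1]$ of $F_n$.
4. Perturb $f_n$ to a function $f_{n+1}$ adapted to $I_{n+1}$.

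Choose the perturbations so small that $\|F_{n+1}-F_n\|_{C^n}\le2^{-n-1}\min_{j\le n}\delta_j$. Then $F_n$ converges to a bounded $C^\infty$ map that is within $\delta_n$ of every $F_n$. For this map, $y^{(t)}$ is above $1$ infinitely often and below $0$ infinitely often, a contradiction. ∎

### B.8 Proof of Proposition 3.5

All games below are two-team zero-sum. Where no opponent is mentioned, the opposing team has a single action.

**(1)** Suppose that $\eta_t\ge0$ for all $t\ge t_0$. Since $k_t\to0$, we may also assume $1+k_t>0$ for these $t$.

First consider a single player with two actions, the first of which pays $1$ more than the second. Her score difference obeys $w_{t+1}=(1+k_t)w_t+\eta_t$. Convergence to the NE means that $w_t\to\infty$.

Next consider two teammates who receive $1$ if their binary actions match and $0$ otherwise. A uniform start stays uniform, so every run converges to the uniform profile. Start both players at time $t_0$ with score difference $q_{t_0}=1$. Then

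$$q_{t+1}=(1+k_t)q_t+\eta_t\tanh(q_t/2),\qquad q_t>0,\qquad q_t\to0.$$

For large $t$ we have $\tanh(q_t/2)\ge q_t/4$ and $w_t\ge4$. Hence

$$\frac{q_{t+1}}{q_t}\ge1+k_t+\frac{\eta_t}4\ge\frac{w_{t+1}}{w_t}.$$

So $q_t/w_t$ is eventually positive and nondecreasing, although it tends to zero. This is a contradiction.

**(2)** Suppose that $k_t=0$ for all $t\ge t_0$. In matching pennies with payoffs $\pm1/2$, the score differences $(q,q')$ change by $\eta_t(\tanh(q'/2),-\tanh(q/2))$. This step is orthogonal to the gradient of the convex function $\log\cosh(q/2)+\log\cosh(q'/2)$. As in Bailey and Piliouras (2018), that function never decreases, and here this holds for either sign of $\eta_t$. A run started away from the unique NE at time $t_0$ therefore cannot converge to it.

**(3)** In game (4), both teammates use the same probability $x(c)$ at time $t$, and $x(c)$ is continuous in $c$. The gain from a best deviation is $(1-x)(x-c)$ if $x\ge c$, and $x(c-x)$ otherwise.

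Suppose this gain is below $1/16$ for every $c$. Then $x(-1)>3/4$ and $x(2)<1/4$. So there are $c_1<c_2$ with $x(c_1)=3/4$ and $x(c_2)=1/4$. The gains at these two parameters sum to at least

$$\tfrac14\Big(\big|\tfrac34-c_1\big|+\big|c_2-\tfrac14\big|\Big)>\tfrac18,$$

a contradiction. ∎
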